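# Robust covariance estimation for matrix-valued data with optimal breakdown point and minimax error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The breakdown point of the matrix minimum covariance determinant (MMCD) estimators tells how many observations can be replaced before the estimates become unbounded. It does not tell how large the error is before that happens. We determine the smallest possible error. Suppose that an adversary replaces $m$ of $n$ matrix normal observations of size $p\times q$, where $p\ge q\ge 2$ and $n-2m$ exceeds a constant multiple of $p/q$. Then the minimax error for the Kronecker covariance in the Thompson metric is of order $\sqrt x+x$, with
$$x=\frac{p}{q(n-2m)}+\frac1q\log\frac{1}{1-4m^2/n^2}.$$
One matrix affine equivariant estimator attains this rate for all such $m$ simultaneously. For every format other than $2\times2$, we also find the highest breakdown point of any equivariant covariance estimator and show that the same estimator attains it. For these formats we obtain the exact breakdown point of the MMCD estimators, which for infinitely many of them can exceed the value stated previously. Under a fixed fraction of outliers, the worst-case error of the raw MMCD grows at least linearly in $p$, whereas the contamination term of the optimal error decreases like $q^{-1/2}$.

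**Keywords:** Covariance with Kronecker structure · Breakdown point · Maximum bias · Adversarial contamination · Minimax rate

## 1 Introduction

Images, and measurements of several variables over time, are recorded as $p\times q$ matrices. Under the matrix normal model, the vectorized observation is normal with mean $\operatorname{vec}M$ and covariance $\Sigma=\Sigma^{\rm col}\otimes\Sigma^{\rm row}$. We write $\mathcal K$ for the set of such products of positive definite matrices. After transposing if necessary, we assume $p\ge q\ge2$ and put
$$D=pq,\qquad \kappa=p/q,\qquad d=\lfloor p/q+q/p\rfloor .$$

Without outliers, the required sample size is governed by $\kappa$ rather than by $D$. This holds for the existence and uniqueness of the maximum likelihood estimator (MLE) (Soloveychik and Trushin, 2016; Drton et al., 2021; Derksen and Makam, 2021). It also holds for its relative operator norm error, which is of order $\sqrt{\kappa/n}$. Franks et al. (2026) proved this up to logarithmic factors, which He and Cheng (2026) removed.

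For contaminated data, Mayrhofer, Radojičić and Filzmoser (2025) introduced the MMCD estimators, a matrix version of the MCD of Rousseeuw (1985). Their main theorem (Theorem 3.0.1 of the arXiv version) gives the breakdown point for subset size $h$ as
$$\tfrac1n\min(n-h+1,\;h-d-1). \tag{1}$$
This leaves open whether another equivariant estimator withstands more outliers. It also gives no quantitative bound on the error below the breakdown point. In high dimension, a high breakdown point alone can offer little protection (Rocke, 1996).

Existing error bounds address different settings. For unstructured covariance matrices and a small outlier fraction $\varepsilon$, the optimal operator norm rate is $\sqrt{D/n}+\varepsilon$ (Chen et al., 2018; see also Minasyan and Zhivotovskiy, 2023), which requires $n\gtrsim pq$. Ozminkowski et al. (2026) treat star-shaped constraints in Frobenius norm, with bounded eigenvalues and $\varepsilon<1/32$. For a normal mean with known covariance, Peng and Neykov (2026) and Hammami (2026) give sharp rates for all $m<n/2$.

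We propose the *matrix minimum replacement* (MMR) estimators. They have the highest possible covariance breakdown point, and their covariance error is minimax optimal, with no logarithmic loss, until $m$ is within $O(\kappa)$ of $n/2$. They need neither the number of outliers nor bounds on the eigenvalues. The construction follows the minimum distance principle (Donoho and Liu, 1988) and the resilience argument of Steinhardt et al. (2018). The main new ingredient is an equivariant pilot estimator of $\Sigma$ with exponential tail bounds at every deviation level.

Section 2 defines the estimators, Section 3 states their properties, and Section 4 concludes. All proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 The MMR estimators

Let $\|X\|_\Sigma^2=\operatorname{vec}(X)^\top\Sigma^{-1}\operatorname{vec}(X)$. We compare positive definite matrices in the Thompson metric
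$$\delta(\Sigma,\Sigma')=\min\{r\ge0:\ e^{-r}\Sigma\preceq\Sigma'\preceq e^r\Sigma\},$$
which is invariant under congruence and inversion. A bound $\delta\le r$ says that all squared Mahalanobis distances about a given center agree up to the factor $e^r$.

Let $\Gamma$ be the group of maps $\gamma(X)=AXB+M$ with $A,B$ invertible. The linear part of $\gamma$ is $g=B^\top\otimes A$. It turns a standard normal matrix into one with parameters $\theta(\gamma)=(M,gg^\top)$. For two samples of size $n$, let $\operatorname{ham}(\mathfrak X,\mathfrak Y)$ be the number of indices at which they differ.

For a sample $\mathfrak X=(X_1,\dots,X_n)$ and an index set $S$, put $Q_S(\Sigma)=\sum_{i\in S}\|X_i-\bar X_S\|_\Sigma^2$. The MLE of the subsample $\mathfrak X_S$ is $(\bar X_S,\hat\Sigma_S)$, where $\hat\Sigma_S$ minimizes
$$|S|\log\det\Sigma+Q_S(\Sigma),\qquad\Sigma\in\mathcal K. \tag{2}$$
A *raw MMCD solution* is obtained by minimizing (2) also over all $S$ of size $h$. Define
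$$k=\begin{cases}d&\text{if } pq \text{ divides } p^2+q^2-1,\\ d+1&\text{otherwise,}\end{cases}$$
so that $\kappa\le k\le\kappa+2$. We assume $n\ge k+1$. A sample is *regular* if each subsample of size at least $k+1$ has a unique MLE. Almost every sample is regular (Lemma A.1).

For $0\le m<n/2$, the rates are expressed through $\phi(x)=\sqrt x+x$ and
$$\Lambda_m=\log\frac1{1-4m^2/n^2},\qquad x_m=\frac{\kappa}{n-2m}+\frac{\Lambda_m}{q},\qquad \rho_m=\Big(\frac{pq}{n-2m}+\Lambda_m\Big)^{1/2}.$$
The estimators rest on a reference set of samples that look standard normal.

**Proposition 2.1.** *There is a universal constant $C_0\ge4$ such that, for all $n,p,q$, there is a bounded, permutation invariant Borel set $\mathcal T$ of regular samples with the following properties.*

*(a) An i.i.d. standard normal sample lies in $\mathcal T$ with probability at least $1-e^{-p}$.*

*(b) The determinants $\det\hat\Sigma_S$, $|S|=k+1$, are bounded away from zero on $\mathcal T$.*

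*(c) Let $\mathfrak Z,\mathfrak Z'\in\mathcal T$ and $\gamma\in\Gamma$ satisfy $\operatorname{ham}(\gamma\mathfrak Z,\mathfrak Z')\le2m$, where $n-2m\ge C_0\kappa$. Then $(M,\Sigma)=\theta(\gamma)$ satisfies*
$$\delta(\Sigma,I)\le C\phi(x_m),\qquad\|M\|_F\le Ce^{C\Lambda_m/q}\rho_m .$$

Appendix B constructs $\mathcal T$. We now ask how few observations must be replaced to turn the data into an affine image of a reference sample. The *circumcenter* of a bounded set is the center of the smallest ball containing it.

**Definition 2.2.** Let $m^*=\lfloor(n-k-1)/2\rfloor$ and
$$\hat m(\mathfrak Y)=\min\{\operatorname{ham}(\mathfrak Y,\gamma\mathfrak Z):\gamma\in\Gamma,\ \mathfrak Z\in\mathcal T\}.$$
If $\hat m(\mathfrak Y)\le m^*$, the *candidates* are the pairs $\theta(\gamma)$ for which this minimum is attained. Otherwise they are the raw MMCD solutions with $h=n-m^*$.

The MMR estimator $\tilde\Sigma_{\mathfrak Y}$ is the circumcenter of the candidate covariances in the affine invariant Riemannian metric on $\mathcal K$. The MMR estimator $\tilde M_{\mathfrak Y}$ is the circumcenter of the candidate means in the norm $\|\cdot\|_{\tilde\Sigma_{\mathfrak Y}}$.

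The estimators exist whenever the candidate set is nonempty and bounded. This includes every sample within $m^*$ replacements of a regular one (Appendix C).

## 3 Properties of the MMR estimators

**Matrix affine equivariance.** Estimators $(\hat M,\hat\Sigma)$ are matrix affine equivariant if $\hat M_{\gamma\mathfrak Y}=\gamma(\hat M_{\mathfrak Y})$ and $\hat\Sigma_{\gamma\mathfrak Y}=g\hat\Sigma_{\mathfrak Y}g^\top$ for all $\gamma\in\Gamma$. The candidates transform in this way, and circumcenters commute with isometries. Hence the MMR estimators are equivariant. They also do not depend on the order of the observations.

**Breakdown point.** The breakdown point $\varepsilon^*(\cdot,\mathfrak X)$ is the smallest $m/n$ for which the estimate fails to exist, or to stay in a compact subset of $\mathbb R^{p\times q}$ or $\mathcal K$, as $\mathfrak Y$ ranges over the samples with $\operatorname{ham}(\mathfrak X,\mathfrak Y)\le m$.

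**Theorem 3.1.** *Let $\mathfrak X$ be an i.i.d. sample from a distribution with a density, and let $(p,q)\ne(2,2)$. The following statements hold almost surely.*

*(a) Every matrix affine equivariant covariance estimator has breakdown point at most*
$$\varepsilon_{\max}=\tfrac1n\lfloor(n-k+1)/2\rfloor.$$

*(b) The MMR estimators satisfy $\varepsilon^*(\tilde M,\mathfrak X)\ge\varepsilon^*(\tilde\Sigma,\mathfrak X)=\varepsilon_{\max}$.*

*(c) For $k+1\le h\le n$, the raw MMCD estimators of location and covariance both have breakdown point $\frac1n\min(n-h+1,\ h-k)$.*

*For $p=q=2$, the values in (b) and (c) remain lower bounds.*

If $k=d+1$, part (c) confirms (1), and part (a) shows that the maximum of (1) over $h$ cannot be beaten. If $k=d$, for example for $p=q+1$ or $(p,q)=(8,3)$, the second entry in (1) is too small by one. The earlier upper bound argument assumed that points in a proper affine subspace can be covered by an ellipsoid of volume zero. That can fail for ellipsoids with Kronecker structure.

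**Error below the breakdown point.** Our main result replaces boundedness by a bound of optimal order.

**Theorem 3.2.** *Let $\mathfrak X$ be an i.i.d. matrix normal sample with arbitrary parameters $(M,\Sigma)$.*

*(a) With probability at least $1-e^{-p}$, for all $m$ with $n-2m\ge C_0\kappa$ and all $\mathfrak Y$ with $\operatorname{ham}(\mathfrak X,\mathfrak Y)\le m$,*
$$\delta(\tilde\Sigma_{\mathfrak Y},\Sigma)\le C\phi(x_m),\qquad\|\tilde M_{\mathfrak Y}-M\|_\Sigma\le Ce^{C\Lambda_m/q}\rho_m .$$

*(b) Let $n-2m\ge\kappa$, and let $\hat\Sigma$ be any estimator, which may depend on $m$ and need not be equivariant. For some $(M,\Sigma)$, with (outer) probability at least $1/13$,*
$$\sup_{\operatorname{ham}(\mathfrak X,\mathfrak Y)\le m}\delta(\hat\Sigma_{\mathfrak Y},\Sigma)\ge c\,\phi(x_m).$$
*The same holds for any location estimator, with loss $\|\hat M_{\mathfrak Y}-M\|_\Sigma$ and bound $c\rho_m$.*

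The covariance rate is therefore sharp throughout the range of (a), and the location rate is sharp when $\Lambda_m\le q$. By Theorem 3.1(a), equivariant covariance estimators break down once $n-2m\le k$. Thus the condition $n-2m\ge C_0\kappa$ can be weakened only in its constant.

For $m=\varepsilon n\le n/4$, the covariance rate is
$$\sqrt{\kappa/n}+\varepsilon/\sqrt q .$$
The Kronecker structure thus reduces the effect of contamination, as well as the sampling error. At the other extreme, let $p=q$ and $n\le e^p$. Then the covariance error stays below a universal constant as long as the original observations outnumber the replaced ones by $C_0$.

**Comparison with the MMCD.** The raw MMCD covariance estimator admits no comparable bound.

**Proposition 3.3.** *Let $\mathfrak X$ be as in Theorem 3.2, $h\ge n/2$, and $1\le m\le\min(n-h,h-k-1)$. With probability at least $1-e^{-npq/7}$, there is a sample $\mathfrak Y$ with $\operatorname{ham}(\mathfrak X,\mathfrak Y)\le m$ at which every raw MMCD solution satisfies*
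$$\delta(\hat\Sigma_{\mathfrak Y},\Sigma)\ge\frac{p-1}2\log\Big(1+\frac m{2(h-m)}\Big)-\frac12\log(164p).$$

For example, let $p=q$ and $n$ tend to infinity, with $m/n$ converging to a number in $(0,1/2)$. In the worst case the raw MMCD misjudges some variance by a factor $e^{\Omega(p)}$. The MMR estimator recovers every variance up to a factor $1+o(1)$. The proofs of this section are in Appendix C.

## 4 Summary and conclusions

We determined how many outliers an equivariant estimator of a Kronecker covariance can withstand, and how small its error can be before it breaks down. One estimator is optimal in both respects.

The results are statistical: we give no efficient algorithm, and the error bounds assume normal clean data. In the window $k<n-2m<C_0\kappa$ we prove only boundedness. We have also not determined the location rate for $\Lambda_m\gg q$ or the exact breakdown values for $2\times2$ matrices.

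## A Preliminaries

**Geometry.** With the affine invariant metric, $\mathcal K$ is a closed, totally geodesic submanifold of the positive definite cone, and hence a Hadamard manifold. A nonempty bounded set has a unique circumcenter. It lies in every closed convex set containing the given set, because projections onto such sets are nonexpansive (Bridson and Haefliger, 1999, II.2.4 and II.2.7). Thompson balls are compact. They are also convex, since geodesics are weighted geometric means, which are monotone in both arguments.

**Gaussian bounds.** If $\xi_i$ are independent standard normal and $|c_i|\le1$, Bernstein's inequality gives
$$P\Big(\Big|\sum_{i\le\nu}c_i(\xi_i^2-1)\Big|>C(\sqrt{\nu t}+t)\Big)\le2e^{-t}. \tag{3}$$
Let $G_1,\dots,G_N$ be independent standard normal $a\times b$ matrices, let $\Omega\succ0$ have condition number at most $K$, and let $a\le t\le Nb$. By (3) and a $1/4$-net of the sphere (Vershynin, 2018, Section 4.4), with probability at least $1-e^{-t}$,
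$$\Big\|\frac1{N\operatorname{tr}\Omega}\sum_iG_i\Omega G_i^\top-I\Big\|\le CK\sqrt{\frac t{Nb}}. \tag{4}$$
If $G$ is standard normal of size $a\times\nu$ with $\nu\ge2a\ge4$, then
$$P\big(\delta(GG^\top/\nu,I)>Cu\big)\le e^{-\nu u},\qquad u\ge1. \tag{5}$$
This follows from $P(\sigma_{\max}(G)>\sqrt\nu+\sqrt a+t)\le e^{-t^2/2}$ and $P(\sigma_{\min}(G)\le\zeta\sqrt\nu)\le(2e\zeta)^{\nu/2}$ (Halko et al., 2011, Propositions A.2, A.3 and 10.3).

**The likelihood.** Put $v(S)=\inf\{Q_S(\Sigma):\Sigma\in\mathcal K,\ \det\Sigma=1\}$. Optimizing (2) over the scale of $\Sigma$ shows that the MMCD minimizes $v$ over $h$-subsets, and that an MLE satisfies
$$Q_S(\hat\Sigma_S)=|S|D,\qquad v(S)=|S|D(\det\hat\Sigma_S)^{1/D}.$$
Both $Q_S$ and $v(S)$ are nondecreasing in $S$. Let $v_j=\min_{|S|=j}v(S)$, computed on the uncontaminated sample. Dropping the largest summand of $Q_S$ shows that $v_j/j$ is nondecreasing in $j$.

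**Lemma A.1.** *Almost every sample is regular. If $\mathfrak X_S$ has a unique MLE, then for every $h>0$ the function $h\log\det\Sigma+Q_S(\Sigma)$ has compact sublevel sets in $\mathcal K$.*

*Proof.* By Derksen and Makam (2021, Theorem 1.2), almost every real $j$-tuple has a unique MLE in the centered model if $p^2+q^2-jpq$ is negative, or if it equals $1$ and $\gcd(p,q)=1$. One of these conditions holds for each $j\ge k$. Orthonormal contrasts reduce $j+1$ observations with unknown mean to $j$ centered ones. This proves the first claim.

The function (2) is geodesically convex (Wiesel, 2012). If its minimizer is unique, its minimum over the unit sphere about that point is strictly larger. By convexity it then grows at least linearly with the distance. Rescaling $\Sigma$ gives the claim for any $h$. ∎

The next lemma shows that $k$ points have a noncompact stabilizer. The link between stabilizers and the MLE is developed by Améndola et al. (2021) and Derksen and Makam (2021).

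**Lemma A.2.** *Let $(p,q)\ne(2,2)$. For almost all $X_1,\dots,X_k$ there is a sequence $\gamma_t\in\Gamma$ fixing each $X_i$ whose linear parts $g_t$ have condition numbers tending to infinity.*

*Proof.* Note that $k\ge2$. Let $\Delta_i=X_i-X_k$ for $i<k$, and consider the unital real algebra
$$\mathcal E=\{(A,B)\in\mathbb R^{p\times p}\times\mathbb R^{q\times q}:A\Delta_i=\Delta_iB\text{ for all }i<k\}.$$
We claim that it contains a nonzero element with $A$ or $B$ singular.

Let $p>q$. Then $pq\nmid p^2+q^2$, so the definition of $k$ gives $e_0:=p^2+q^2-(k-1)pq\ge2$. Counting equations gives $r:=\dim\mathcal E\ge e_0$. If the claim failed, $\mathcal E$ would be a division algebra, and its modules $\mathbb R^p$ and $\mathbb R^q$ would be free. Then $r$ would divide $p$ and $q$, so $r^2$ would divide $e_0$. This contradicts $r\ge e_0\ge2$.

Let $p=q\ge3$, so that $k=3$. Almost surely $\Delta_1$ is invertible and $L=\Delta_1^{-1}\Delta_2$ has distinct eigenvalues. Its characteristic polynomial has a real factor $f$ of degree one or two. Take $B=f(L)$, which is singular and nonzero, and $A=\Delta_1B\Delta_1^{-1}$.

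Now set $\gamma_t(X)=X_k+(A+tI)(X-X_k)(B+tI)^{-1}$ and let $t\downarrow0$. These maps fix each $X_i$. One of
$$\|g_t\|=\|A+tI\|\,\|(B+tI)^{-1}\|,\qquad\|g_t^{-1}\|=\|(A+tI)^{-1}\|\,\|B+tI\|$$
diverges. Both are at least one, because $g_t$ fixes $\Delta_1\ne0$. ∎

## B Proofs of Section 2

### B.1 A pilot estimator

We need a tail bound that survives a union over all subsamples. The exceptional probability for the MLE in He and Cheng (2026) contains a term that decays only polynomially in the sample size, so we construct a different estimator.

**Lemma B.1.** *If $C_0$ is large enough, then for each $s\ge C_0\kappa$ there is an equivariant covariance estimator $T_s$, defined on an invariant set of full measure of samples of size $s$, such that under the standard normal model*
$$P\big(\delta(T_s,I)>C\phi(x)\big)\le3e^{-sqx}\qquad\text{for all }x\ge\kappa/s.$$

For a positive definite $a\times a$ matrix, let $\ell(A)=a^{-1}\sum_i|\log\lambda_i(A)|$. Monotonicity of eigenvalues gives $|\ell(A)-\ell(A')|\le\delta(A,A')$. We first prove a covering bound.

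**Lemma B.2.** *Let $a\ge2$ and $j\ge1$. Every subset of $\{A:\ell(A)\le j\}$ contains a $2$-net of itself, in the metric $\delta$, with at most $e^{Ca^2j}$ points.*

*Proof.* Let $W_1,W_2$ be independent standard Wishart matrices with $\nu=\lceil Ca\rceil$ degrees of freedom. Let $\pi$ be the law of $W_2^{-1/2}W_1W_2^{-1/2}$, and let $\mathcal B(A)$ be the Thompson ball of radius one about $A$. By (4), $\pi(\mathcal B(I))\ge1/2$ if $C$ is large.

The Lebesgue density of $\pi$ is proportional to $\det(A)^{(\nu-a-1)/2}\det(I+A)^{-\nu}$ (Gupta and Nagar, 1999, Section 5.2). Relative to the congruence invariant measure $\det(A)^{-(a+1)/2}dA$, it is therefore proportional to
$$\prod_i\cosh\big(\tfrac12\log\lambda_i(A)\big)^{-\nu}\in\big[e^{-\nu a\ell(A)/2},\,1\big].$$
All the balls $\mathcal B(A)$ have the same invariant measure. Hence $\pi(\mathcal B(A))\ge\frac12e^{-\nu a(j+1)/2}$ whenever $\ell(A)\le j$. Points at mutual distances greater than $2$ have disjoint balls, and a maximal family of such points is the required net. ∎

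*Proof of Lemma B.1.* Let $N=\lfloor s/6\rfloor$. From the sample $Z_1,\dots,Z_s$ form the $3N$ independent standard normal matrices $G_i=(Z_{2i}-Z_{2i-1})/\sqrt2$, and split them into three batches of size $N$. Below, $u\ge1$ is arbitrary.

*Step 1: controlling most eigenvalues.* Take a block of $b=\lceil C_1\kappa\rceil\ge k$ matrices, with $C_1$ large. Let $R$ be the row factor of its centered MLE, scaled to determinant one. We show that
$$P(\ell(R)>65u)\le e^{-pu}. \tag{6}$$

Let $f(A,B)=\sum_{i\le b}\operatorname{tr}(AG_iBG_i^\top)$, for positive definite $A,B$ of determinant one, and let $\ell(A,B)=\max(\ell(A),\ell(B))$. The minimizer $(\hat A,\hat B)$ of $f$ has $\hat A=R^{-1}$.

Fix $(A,B)$, with log-eigenvalues $\alpha_i$ and $\beta_l$. Each family sums to zero, so by the triangle inequality
$$\sum_{i,l}(\alpha_i+\beta_l)_+=\tfrac12\sum_{i,l}|\alpha_i+\beta_l|\ge\tfrac12D\,\ell(A,B).$$
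The variable $f(A,B)$ is a sum of independent $\chi_b^2$ variables with weights $e^{\alpha_i+\beta_l}$. For $K\ge1$, Markov's inequality applied to $e^{-f/(2K)}$ gives
$$P(f(A,B)\le KbD)\le e^{bD/2}\prod_{i,l}\Big(1+\frac{e^{\alpha_i+\beta_l}}K\Big)^{-b/2}\le(eK)^{bD/2}e^{-bD\ell(A,B)/4}. \tag{7}$$

Outside an event of probability $e^{-2bDu}$, we have $f(\hat A,\hat B)\le f(I,I)\le e^{3u}bD$. Suppose also that $j\le\ell(\hat A,\hat B)<j+1$ for an integer $j$. Apply Lemma B.2, in dimensions $p$ and $q$, to the matrices of determinant one with $\ell\le j+1$. Some pair of net points then has $\ell(A,B)\ge j-2$ and $f(A,B)\le e^{4+3u}bD$. By (7), the probability in (6) is at most
$$e^{-2bDu}+\sum_{j\ge64u}\exp\Big\{Cp^2(j+1)+bD\Big(\frac{5+3u}2-\frac{j-2}4\Big)\Big\}.$$
Since $bD\ge C_1p^2$, each exponent is at most $bD(9u/2-j/8)$ for large $C_1$. This proves (6).

*Step 2: controlling all eigenvalues.* From four independent blocks form
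$$W=\big((R_1+R_2)^{-1}+(R_3+R_4)^{-1}\big)^{-1}.$$
The exceptional eigenspaces of the $R_i$ are in independent random positions. We use this to show that
$$P(\delta(W,I)>Cu)\le e^{-pu}. \tag{8}$$

Let $l=\lfloor p/4\rfloor$, and let $\mu(\Psi)$ be the $(l+1)$-th smallest eigenvalue of $\Psi$. Let $\Psi_1,\Psi_2\succ0$ be independent, with laws invariant under orthogonal conjugation. We claim that, with probability at least $1-e^{-pu}$,
$$\Psi_1+\Psi_2\succeq e^{-Cu}\min_i\mu(\Psi_i)\,I. \tag{9}$$

Conjugating by independent Haar matrices, we may assume $\Psi_i\succeq\mu(\Psi_i)P_i$, where $P_1,P_2$ are independent uniform projections of rank $p-l$. For a fixed unit vector $w$, we have $P(\|P_iw\|\le2\zeta)\le(C\zeta)^{p-l}$ (Dasgupta and Gupta, 2003, Lemma 2.2). If $\lambda_{\min}(P_1+P_2)\le\zeta^2$, then some point $w$ of a $\zeta$-net of the sphere has $\|P_iw\|\le2\zeta$ for both $i$. For small $\zeta$, this has probability at most
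$$(3/\zeta)^p(C\zeta)^{3p/2}\le(C'\zeta)^{p/2}.$$
Taking $\zeta=e^{-Cu}$ proves (9).

Suppose that $\ell(R_i)\le65u$ for all four blocks. Each $R_i$ then has fewer than $p/8$ eigenvalues outside $[e^{-520u},e^{520u}]$. Put $\Psi_1=(R_1+R_2)^{-1}$ and $\Psi_2=(R_3+R_4)^{-1}$. Inequality (9) for $(R_1,R_2)$ and $(R_3,R_4)$ gives $\Psi_i\preceq e^{Cu}I$.

By Weyl's inequality, $\Psi_i^{-1}$ has at most $l$ eigenvalues above $2e^{520u}$. Hence $\mu(\Psi_i)\ge e^{-520u}/2$, and (9) for $(\Psi_1,\Psi_2)$ gives $\Psi_1+\Psi_2\succeq e^{-Cu}I$. The seven exceptional events have total probability at most $7e^{-pu}$. Rescaling $u$ yields (8).

*Step 3: raising the confidence.* The first batch provides $J=\lfloor N/(4b)\rfloor$ independent copies $W_1,\dots,W_J$, and $Jp\ge csq$ if $C_0$ is large. We use a metric median, in the spirit of Hsu and Sabato (2016). Let $\tilde R$ be the first $W_j$ minimizing $\sum_i\delta(W_j,W_i)$. Comparing this minimum with the average over $j$ and using the triangle inequality, we get
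$$\delta(\tilde R,I)\le\frac3J\sum_i\delta(W_i,I).$$
By (8), each summand is stochastically dominated by $C(1+E_i/p)$, with $E_i$ independent standard exponential. Moreover, $P(\sum_iE_i>4Jpu)\le2^Je^{-2Jpu}\le e^{-Jpu}$. Rescaling $u$ gives
$$P(\delta(\tilde R,I)>Cu)\le e^{-squ}. \tag{10}$$

*Step 4: two flip-flop updates.* Apply the updates of Dutilleul (1999) to the remaining batches:
$$V=\frac1{Np}\sum_{\text{batch }2}G_i^\top\tilde R^{-1}G_i,\qquad U=\frac1{Nq}\sum_{\text{batch }3}G_iV^{-1}G_i^\top,\qquad T_s=V\otimes U.$$
Under $X\mapsto AXB+M$, the matrices $R,W,\tilde R,U$ transform by $\Psi\mapsto|\det A|^{-2/p}A\Psi A^\top$, and $V$ becomes $|\det A|^{2/p}B^\top VB$. Thus $T_s$ is equivariant.

Let $x\le x_*$, a small universal constant, and put $t=sqx\ge p$. By (10), $\tilde R$ has bounded condition number outside an event of probability $e^{-t}$. Two conditional applications of (4) give
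$$V=\tau(I+E_1),\qquad U=\frac{\operatorname{tr}V^{-1}}q(I+E_2),\qquad\|E_1\|,\|E_2\|\le C\sqrt x\le\tfrac12,$$
where $\tau=\operatorname{tr}(\tilde R^{-1})/p$. Since $|\log(\tau\operatorname{tr}V^{-1}/q)|\le C\sqrt x$, we obtain $\delta(T_s,I)\le C\sqrt x$ with probability at least $1-3e^{-t}$.

Let $x>x_*$. Let $V_0$ and $U_0$ be the sums defining $V$ and $U$, with $\tilde R^{-1}$ and $V^{-1}$ replaced by identities. Monotonicity gives
$$\delta(V,I)\le\delta(\tilde R,I)+\delta(V_0,I),\qquad\delta(U,I)\le\delta(V,I)+\delta(U_0,I).$$
Apply (5) and (10) with $u=C\max(1,x)$. Then $\delta(T_s,I)\le\delta(V,I)+\delta(U,I)\le Cx$ with probability at least $1-3e^{-sqx}$. ∎

### B.2 The reference set

A union bound over subsamples is too weak when $m/n$ is small. The next lemma handles that case. Let $F_\nu$ be the distribution function of $\chi^2_\nu/\nu$.

**Lemma B.3.** *Let $y,y'\in\mathbb R^N$ have empirical distribution functions uniformly within $\zeta\le1/16$ of $F_\nu$. Let $\tau>0$ and $e\in\mathbb R^N$, and suppose that $y_i'=\tau y_i+e_i$ for all but $\zeta N$ indices. Then*
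$$|\tau-1|\le C\Big(\frac\zeta{\sqrt\nu}+\frac1N\sum_i|e_i|\Big).$$

*Proof.* Let $L(y)$ be twice the integral of the empirical quantile function over $[1/4,3/4]$. The empirical distribution functions of $y$ and $\tau y+e$ are both within $2\zeta$ of $F_\nu$. Hence $L(y)$ and $L(\tau y+e)$ lie between the two numbers $2\int_{1/4\pm2\zeta}^{3/4\pm2\zeta}F_\nu^{-1}$. By Chebyshev's inequality, these differ by at most
$$8\zeta\big(F_\nu^{-1}(7/8)-F_\nu^{-1}(1/8)\big)\le64\zeta/\sqrt\nu.$$
Sorting contracts $\ell_1$ distances, so $|L(\tau y+e)-\tau L(y)|\le2N^{-1}\sum_i|e_i|$. Finally, $L(y)\ge\inf_\nu F_\nu^{-1}(1/8)>0$. ∎

*Proof of Proposition 2.1.* Let $N=\lfloor n/2\rfloor$, $G_i=(Z_{2i}-Z_{2i-1})/\sqrt2$ and $z_s=\kappa/s+q^{-1}\log(en/s)$. Let $\mathcal T_0$ consist of the samples $\mathfrak Z$ satisfying the following conditions, where (T3) and (T4) are imposed only if $N\ge p$.

**(T1)** For all $S$ of size $s\ge C_0\kappa$, the estimate $T_s(\mathfrak Z_S)$ is defined and $\delta(T_s(\mathfrak Z_S),I)\le C\phi(z_s)$.

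**(T2)** For all $S$ of size $s\ge1$, we have $\|\bar Z_S\|_F^2\le C(D/s+\log(en/s))$.

**(T3)** For all unit vectors $w\in\mathbb R^p$ and $w'\in\mathbb R^q$, the empirical distribution functions of
$$(w^\top G_iw')^2,\qquad\|G_i^\top w\|^2/q,\qquad\|G_iw'\|^2/p$$
are within $C\sqrt{p/n}$ of $F_1$, $F_q$ and $F_p$, respectively. For all $E$ with $\|E\|_F=1$, that of $\langle E,Z_i\rangle$ is within $C\sqrt{D/n}$ of the standard normal one.

**(T4)** For all unit $w$ and all symmetric traceless $E$,
$$\frac1{Nq}\sum_i|w^\top G_iEG_i^\top w|\le C\|E\|\big(q^{-1/2}+\sqrt{p/n}\big).$$
The same bound holds with $G_i^\top$ in place of $G_i$ and $Np$ in place of $Nq$.

**(T5)** The sample is regular, $\sum_i\|Z_i\|_F^2\le K$, and $\det\hat\Sigma_S\ge1/K$ whenever $|S|=k+1$.

We check that, for suitable constants, each condition fails for a standard normal sample with probability at most $e^{-p}/10$.

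For (T1), use Lemma B.1 with $x=4z_s$, and sum over $S$ using $\binom ns\le(en/s)^s$. For (T2), use the same union bound with $P(\sqrt s\|\bar Z_S\|_F>\sqrt D+\sqrt{2t})\le e^{-t}$ and $t=4sqz_s$.

The first three families of sets in (T3) are each defined by one polynomial inequality of degree at most four in at most $2p+1$ parameters. They therefore have VC dimension $O(p)$ (Goldberg and Jerrum, 1995). Halfspaces have VC dimension $D+1$. The expected uniform deviation over a class of VC dimension $V$ is at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23), and the bounded differences inequality gives the required probability.

For (T4), let $a\in\{p,q\}$ be the size of $E$, and write the sum as a maximum over $2^N$ sign vectors. For fixed signs, $w$ and $\|E\|\le1$, the signed sum has the form (3) with $\nu=Na$, because $\operatorname{tr}E=0$. Passing to a $1/4$-net for $w$ and a $1/2$-net for $E$ loses a factor of at most four, and these nets have at most $9^p$ and $5^{a^2}$ points. Take $t=C(N+a^2)$ in (3) and divide by $Na$. Since $a\le N$, the resulting bound is $C\sqrt{1/a+a/N}$, which implies (T4).

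For (T5), take $K=K(n,p,q)$ large.

Let $\mathcal T$ consist of the samples for which more than half of all permutations lie in $\mathcal T_0$. Markov's inequality gives (a). Condition (T5) is permutation invariant, so $\mathcal T$ is bounded, consists of regular samples, and satisfies (b). Any two members of $\mathcal T$ are moved into $\mathcal T_0$ by a common permutation. It therefore suffices to prove (c) for $\mathfrak Z,\mathfrak Z'\in\mathcal T_0$.

*Covariance.* Let $S$ be a set of $s=n-2m$ indices with $Z_i'=\gamma Z_i$. Then $T_s(\mathfrak Z_S')=gT_s(\mathfrak Z_S)g^\top$. Since $\log(en/s)\le\Lambda_m+2$, condition (T1) and the triangle inequality give
$$\delta(\Sigma,I)\le C\phi(x_m+2/q). \tag{11}$$
Put $\eta^2=qx_m=p/s+\Lambda_m$, and let $c_0$ be a small universal constant. If $\eta\ge c_0$, then (11) is the desired bound.

Let $\eta<c_0$. Then $\sqrt{p/n}\le\eta$, $2m/n\le\eta$ and $N\ge p$. We have $G_i'=AG_iB$ for all but $2m$ indices. Conditions (T3) and (T4) are invariant under orthogonal row and column transformations. By singular value decomposition we may thus assume $A=\operatorname{diag}(\sqrt{a_j})$ and $B=\operatorname{diag}(\sqrt{b_l})$. The eigenvalues of $\Sigma$ are the products $a_jb_l$.

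Apply Lemma B.3 to the squared $(j,l)$ entries, with $\nu=1$, $\tau=a_jb_l$, $e=0$ and $\zeta=C\eta$. Together with (11), this gives
$$\beta:=\max_{j,l}|a_jb_l-1|\le C\min(\eta,q^{-1/2}). \tag{12}$$

Let $\bar a$ and $\bar b$ be the averages of the $a_j$ and the $b_l$, and let $w$ be the $j$-th coordinate vector. For all but $2m$ indices,
$$\frac{\|G_i'^\top w\|^2}q=a_j\bar b\,\frac{\|G_i^\top w\|^2}q+\frac{w^\top G_iEG_i^\top w}q,\qquad E=\operatorname{diag}_l\big(a_j(b_l-\bar b)\big).$$
Here $E$ is traceless and $\|E\|\le2\beta$. Lemma B.3 with $\nu=q$, condition (T4), and both bounds in (12) give
$$|a_j\bar b-1|\le C\big(\eta/\sqrt q+\beta/\sqrt q+\beta\eta\big)\le C\eta/\sqrt q.$$
The same argument for columns gives $|\bar ab_l-1|\le C\eta/\sqrt q$, and averaging gives this bound for $|\bar a\bar b-1|$. Since $a_jb_l=(a_j\bar b)(\bar ab_l)/(\bar a\bar b)$ and $c_0$ is small, we conclude that
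$$\delta(\Sigma,I)\le C\eta/\sqrt q=C\sqrt{x_m}.$$

*Location.* By (11), $\|g\|\le Ce^{C\Lambda_m/q}$. Since $M=\bar Z_S'-g\bar Z_S$, condition (T2) gives $\|M\|_F\le C(1+\|g\|)(\rho_m^2+2)^{1/2}$. This suffices if $\rho_m\ge c_0$.

Otherwise, assume $M\ne0$ and let $E=M/\|M\|_F$. Both $\sqrt{D/n}$ and $2m/n$ are at most $\rho_m$. By (T3), each of the inequalities
$$\langle E,Z_i'\rangle\le C\rho_m,\qquad\langle g^\top E,Z_i\rangle\ge-C\|g\|\rho_m$$
holds for more than $n/2+m$ indices. Both therefore hold for some $i\in S$. For this index,
$$\|M\|_F=\langle E,Z_i'\rangle-\langle g^\top E,Z_i\rangle\le C(1+\|g\|)\rho_m.\qquad∎$$

## C Proofs of Section 3

*Proof of Theorem 3.1.* We may assume that $\mathfrak X$ is regular. For the upper bounds, we may also assume that Lemma A.2 applies to all its $k$-subsets. By Fubini's theorem, we may further assume that $(\mathfrak X,O)$ is regular for almost every matrix $O$.

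Ad (a). We use the argument of Davies (1987) and Davies and Gather (2005). Split the indices into sets $K,I_1,I_2$ with $|K|=k$ and $|I_1|,|I_2|\le m=\lfloor(n-k+1)/2\rfloor$. Take $\gamma_t$ from Lemma A.2 for $\mathfrak X_K$, and obtain $\mathfrak Y_t$ by applying $\gamma_t$ to the observations in $I_2$. Both $\mathfrak Y_t$ and $\gamma_t^{-1}\mathfrak Y_t$ are within $m$ replacements of $\mathfrak X$, and
$$\hat\Sigma_{\mathfrak Y_t}=g_t\hat\Sigma_{\gamma_t^{-1}\mathfrak Y_t}g_t^\top.$$
The condition number of $g_t$ diverges, so the two estimates cannot both stay in a compact set.

Ad (c), lower bound. Replace at most $\min(n-h,h-k-1)$ observations. Every $h$-subset $H$ then contains a set $S$ of $k+1$ original observations, and $Q_H\ge Q_S$. By Lemma A.1, MMCD solutions exist.

Some $h$-subset is uncontaminated, so the optimal value of (2) is at most $\sum_i\|X_i\|_F^2$. Thus $\hat\Sigma$ lies in the corresponding sublevel set of one of the finitely many functions $h\log\det+Q_S$. These sets are compact and depend only on $\mathfrak X$. For an original observation in the optimal subset, $\|X_i-\hat M\|^2_{\hat\Sigma}\le hD$. This bounds $\hat M$.

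Ad (c), upper bound. We replace $m=\min(n-h+1,h-k)$ observations by copies of one matrix $O$. It suffices to find arbitrarily large $O$ for which solutions exist and every optimal subset contains both a copy of $O$ and an original $X_i$. Then $\hat M$ diverges. So does $\hat\Sigma$, because $\|O-X_i\|_F^2\le2hD\lambda_{\max}(\hat\Sigma)$.

If $m=n-h+1<h-k$, every $h$-subset contains a copy of $O$ and at least $k+1$ original observations, and we are done.

Let $m=h-k$. Choose a $k$-subset $K$ with $v(K)=v_k$, and replace observations outside $K$. Since $v_{k+1}>0$ and $v_k/k\le v_{k+1}/(k+1)$, there is $\Sigma_0\in\mathcal K$ of determinant one with $Q_K(\Sigma_0)<v_{k+1}$. Take $g_t$ from Lemma A.2 for $\mathfrak X_K$, inverted if necessary so that $\sigma_t=|\det g_t|^{1/D}\le1$. Then $\Sigma_t=\sigma_t^{-2}g_t\Sigma_0g_t^\top$ satisfies
$$\det\Sigma_t=1,\qquad Q_K(\Sigma_t)=\sigma_t^2Q_K(\Sigma_0)\le Q_K(\Sigma_0),\qquad\lambda_{\max}(\Sigma_t)\to\infty.$$
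Hence the open set of all $O$ such that
$$Q_K(\Sigma_t)+m\|O-\bar X_K\|_{\Sigma_t}^2<v_{k+1}\quad\text{for some }t$$
is unbounded. Choose $O$ in this set with $(\mathfrak X,O)$ regular, so that solutions exist by Lemma A.1. The subset formed by $K$ and the copies of $O$ beats every subset with more than $k$ original observations. Every optimal subset thus consists of $k$ original observations and all the copies.

Ad (b). Let $\operatorname{ham}(\mathfrak X,\mathfrak Y)\le m^*$. We show that the candidate set is nonempty and lies in a compact set depending only on $\mathfrak X$. If $\hat m(\mathfrak Y)>m^*$, this is the lower bound in (c) with $h=n-m^*$.

Otherwise, consider a candidate $(M,\Sigma)=\theta(\gamma)$ with reference sample $\mathfrak Z$. Since $n-2m^*\ge k+1$, we have $\mathfrak X_S=\gamma\mathfrak Z_S$ for some $S$ of size $k+1$. Therefore
$$Q_S(\Sigma)=\sum_{i\in S}\|Z_i-\bar Z_S\|_F^2,\qquad\det\Sigma=\frac{\det\hat\Sigma_S(\mathfrak X)}{\det\hat\Sigma_S(\mathfrak Z)}.$$
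Both quantities are bounded above, by the boundedness of $\mathcal T$ and Proposition 2.1(b). Lemma A.1 confines $\Sigma$ to a compact set, and $M=\bar X_S-g\bar Z_S$ is then bounded.

The circumcenters are thus bounded too. Both breakdown points are at least $(m^*+1)/n=\varepsilon_{\max}$, and (a) gives equality for $\tilde\Sigma$. The lower bounds did not use Lemma A.2, so they also hold for $p=q=2$. ∎

*Proof of Theorem 3.2.* Ad (a). By equivariance, assume $(M,\Sigma)=(0,I)$, and work on the event $\mathfrak X\in\mathcal T$. Since $C_0\kappa\ge k+1$, we have $\hat m(\mathfrak Y)\le m\le m^*$. Each candidate therefore comes from a sample $\gamma\mathfrak Z$ within $2m$ replacements of $\mathfrak X$, and satisfies the bounds of Proposition 2.1(c). These bounds define closed convex sets, so the circumcenters satisfy them too.

Ad (b). Let $s=n-2m$. If two samples agree at $s$ indices, some $\mathfrak Y$ is within $m$ replacements of both. At this $\mathfrak Y$, any estimate misses one of the two underlying parameters by at least half their distance. We use two couplings known from mean estimation: the posterior symmetrization of Peng and Neykov (2026), and the coordinatewise maximal coupling as in Hammami (2026, Theorem 5.1).

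*The sampling term.* Choose a set $\mathcal W$ of at least $\max(2,e^{cp})$ unit vectors in $\mathbb R^p$ whose pairwise inner products are at most $1/2$ in modulus. Let $M=0$ and $\Sigma_w=I_q\otimes(I_p+\tau ww^\top)$, where $\tau^2=c'\kappa/s\le1/4$. For $w\ne w'$,
$$\delta(\Sigma_w,\Sigma_{w'})\ge\log\frac{1+\tau}{1+\tau/4}\ge c\tau.$$
Let $f_w$ and $f_0$ be the densities of $s$ observations under $\Sigma_w$ and $I$. For small $c'$,
$$\int f_w^2/f_0=(1-\tau^2)^{-sq/2}\le|\mathcal W|^{1/2}.$$

Draw $w$ uniformly, draw $s$ observations from $f_w$, and draw $w'$ from the posterior given these observations. Complete them to two samples of size $n$, using $\Sigma_w$ and $\Sigma_{w'}$ respectively. Given its own parameter, each sample is i.i.d. By the Cauchy–Schwarz inequality,
$$P(w=w')\le\frac1{|\mathcal W|}\int\max_wf_w\le\frac1{|\mathcal W|}\Big(\sum_w\int\frac{f_w^2}{f_0}\Big)^{1/2}\le2^{-1/4}.$$
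So for some parameter, the worst-case error is at least $c\sqrt{\kappa/s}$ with probability at least $(1-2^{-1/4})/2>1/13$.

For location, take $\Sigma=I$ and means $\tau w$, with a corresponding set $\mathcal W\subset\mathbb R^D$ and $\tau^2=c'D/s$. Now $\int f_w^2/f_0=e^{s\tau^2}$, and the same argument gives the bound $c\sqrt{D/s}$.

*The contamination term.* Suppose that two laws have total variation distance at most $2m/n$. Under independent maximal couplings, the number of agreements dominates a $\operatorname{Bin}(n,s/n)$ variable, whose median is $s$. So under one of the two laws, the worst-case error is at least half the parameter distance with probability at least $1/4$.

Compare the standard normal law with the law whose first row has variance $e^\tau$. The Thompson distance is $\tau$. The Kullback–Leibler divergence is $q(e^{-\tau}-1+\tau)/2\le q\tau^2/4$. For $\tau=2\sqrt{\Lambda_m/q}$, the Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ (Tsybakov, 2009, Section 2.4) gives $\mathrm{TV}\le2m/n$.

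For $\tau=2\Lambda_m/q$, the second density is everywhere at least $e^{-q\tau/2}=e^{-\Lambda_m}\ge s/n$ times the first. Again $\mathrm{TV}\le2m/n$. For location, a mean shift of length $\sqrt{2\Lambda_m}$ has divergence $\Lambda_m$.

Since $s\ge\kappa$, the largest of the covariance bounds is at least $c\phi(x_m)$. The larger of the location bounds is at least $c\rho_m$. ∎

*Proof of Proposition 3.3.* Assume $(M,\Sigma)=(0,I)$. With probability at least $1-e^{-nD/7}$, the sample is regular, its nonempty subsets have distinct means, and $\sum_i\|X_i\|_F^2\le2nD\le4hD$.

Put $j=h-m$, $\omega=1+m/(2j)$ and $\lambda=\omega^p/e$. If $\lambda<1$, the claimed bound is negative, so assume $\lambda\ge1$. Choose $K$ of size $j$ with $v(K)=v_j$, and write $\hat\Sigma_K=V\otimes U$. Form $\mathfrak Y^0$ and $\mathfrak Y^1$ by replacing $m$ observations outside $K$ by copies of $\bar X_K$ and of
$$O=\bar X_K+t\,U^{1/2}e_1e_1^\top V^{1/2},\qquad t^2=\lambda jq/m,$$
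respectively, where $e_1$ denotes a first coordinate vector. Suppose that each of these samples has an MMCD solution within Thompson distance $r$ of $I$.

For $\mathfrak Y^0$, the unique optimal subset consists of $K$ and the copies. Indeed, it has criterion $v_j$, while any other subset contains either more than $j$ original observations or $j$ of them with a different mean. The solution is $(j/h)\hat\Sigma_K$. Hence $\hat\Sigma_K\succeq e^{-r}(h/j)I$ and
$$\|O-\bar X_K\|_F^2\ge e^{-r}\lambda hq/m. \tag{13}$$

For $\mathfrak Y^1$, evaluate the subset formed by $K$ and the copies at the center $\bar X_K$ and the matrix $V\otimes U^{1/2}\operatorname{diag}(\lambda,1,\dots,1)U^{1/2}$, scaled to determinant one. This bounds its criterion by
$$\lambda^{1/p}\frac{v_j}{jD}\Big(jD+\frac{mt^2}\lambda\Big)=\lambda^{1/p}\Big(1+\frac1p\Big)v_j<\omega v_j.$$
A subset with at most $m/2$ copies has at least $\omega j$ original observations, and so has criterion at least $\omega v_j$. The optimal subset therefore has $a>m/2$ copies and $h-a\ge j$ original observations. Let $\bar X'$ be the mean of the latter. The between-group part of $Q_H(\hat\Sigma)=hD$ gives
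$$\frac{a(h-a)}h\|O-\bar X'\|_{\hat\Sigma}^2\le hD,\qquad\text{so}\qquad\|O-\bar X'\|_F^2\le\frac{2e^rh^2D}{mj}.$$
Both $\|\bar X'\|_F^2$ and $\|\bar X_K\|_F^2$ are at most $4hD/j\le4h^2D/(mj)$. Thus $\|O-\bar X_K\|_F^2\le30e^rh^2D/(mj)$. Comparing with (13) and using $h/j\le2\omega$, we obtain
$$e^{2r}\ge\frac{\lambda j}{30hp}\ge\frac{\omega^{p-1}}{164p}.$$
So at one of the two samples, every solution satisfies the claimed bound. ∎
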